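# Noise stability and node privacy at the $n^{-1/2}$ threshold

Claude

*Autonomous unpublished manuscript*

## 1 Differential privacy on random graphs

Let $\mathcal G_n$ be the set of graphs on $[n]$, and let $\delta_V(G,G')$ be the least size of a vertex set $S$ with $G-S=G'-S$. A mechanism $G\mapsto\mu_G$ is *$\varepsilon$-private* if $\mu_G\le e^{\varepsilon\delta_V(G,G')}\mu_{G'}$ for all $G,G'$. Privacy is required on all inputs, and only accuracy is measured on a random graph. Throughout, $0<\varepsilon\le1$. A *statistic* is a real function on $\mathcal G_n$ that is invariant under isomorphism.

The note [1] (see also [2]) estimates the edge density of $G(n,p)$ with a privacy error of order $\sqrt{\log n}/(\varepsilon n^{3/2})$. For constant $p$, this falls below the sampling error $1/n$ once $\varepsilon$ is slightly larger than $n^{-1/2}$. We ask what else about a graph can be published with so small a budget. For dense block models with a fixed number of separated blocks, the answer is exactly the noise-stable statistics, and one synthetic graph reproduces all of them.

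We use the following extension result.

**Proposition 1.1** ([1, 2]). *A mechanism defined and $\varepsilon$-private on a subset $\mathcal H\subseteq\mathcal G_n$ extends to a $2\varepsilon$-private mechanism on $\mathcal G_n$.*

### 1.1 The statistics that can be released

In the block model $P_\theta$, with $\theta=(\pi,B)$, the vertices receive independent labels $x_v\in[k]$ with law $\pi$. Each pair $uv$ is then joined independently with probability $B_{x_ux_v}$. The labels are not observed. Fix $k\ge1$ and $c>0$, and let $\Theta$ be the set of parameters with

$$\pi_a\ge c,\qquad c\le B_{ab}\le1-c,\qquad \max_b|B_{ab}-B_{a'b}|\ge c\quad(a\ne a').$$

The case $k=1$ is $G(n,p)$ with $p\in[c,1-c]$.

Select each vertex independently with probability $\rho$. Redraw the selected labels, and then all pairs that meet a selected vertex. Call the result $G^\rho$, and put

$$\ell(y,z)=\min\{1,|y-z|\},\qquad \mathrm{NS}_\rho(f,\theta)=\mathbb E_\theta\,\ell\big(f(G),f(G^\rho)\big).$$

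Statistics $f_n$ are *noise stable* under $\theta_n$ if $\mathrm{NS}_{\rho_n}(f_n,\theta_n)\to0$ for every sequence $\rho_n\to0$. They *can be released with budget $\varepsilon_n$* if some $\varepsilon_n$-private outputs $Y_n$ satisfy $Y_n-f_n(G)\to0$ in probability. The desired accuracy is expressed by the scaling of $f_n$.

**Theorem 1.2.** *Fix $k$ and $c$.*

*(a) Suppose $\varepsilon_n\sqrt n\to\infty$. There are $\varepsilon_n$-private mechanisms $G\mapsto\tilde G\in\mathcal G_n$ with the following property. For every sequence $\theta_n\in\Theta$ and all statistics $f_n$ that are noise stable under $\theta_n$,*

$$f_n(\tilde G)-f_n(G)\to0\quad\text{in probability under }P_{\theta_n}.$$

*The mechanisms are not given $f_n$, $\theta_n$ or the labels.*

*(b) Every $\varepsilon$-private output $Y$, even one designed for the given $f$ and $\theta$, satisfies for all $\rho\in[0,1]$*

$$\mathbb E_\theta\,\ell(Y,f(G))\ge\max\Big\{\tfrac12\big(\mathrm{NS}_\rho(f,\theta)-\varepsilon\sqrt{\rho n}\big),\ \tfrac14e^{-n\varepsilon^2/4}\,\mathrm{NS}_1(f,\theta)^2\Big\}.$$

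*(c) Under any $\theta_n\in\Theta$, statistics $f_n$ can be released with every budget $\varepsilon_n\gg n^{-1/2}$ if and only if they are noise stable. They can be released with a budget $O(n^{-1/2})$ only if $f_n(G)$ is within $o_P(1)$ of a deterministic sequence.*

No boundedness, smoothness or moment condition is placed on $f_n$. Here are two examples.

- Any linear combination of counts of subgraphs of bounded size, divided by its standard deviation, is noise stable by (2.1) below. This holds however much cancellation occurs in the combination.
- The sorted empirical block densities, multiplied by $n$, are noise stable (Remark 2.8). So the entries of $B$ can be estimated privately at rate $1/n$, with the same limit law as without privacy, whenever $\varepsilon\sqrt n\to\infty$.

### 1.2 The exact risk at every density

In sparse graphs noise stability is no longer enough, and each motif has its own threshold. Let $G\sim G(n,p)$, where $0<p=p_n\le1/2$ is now known. Let $A$ be the adjacency matrix and $\psi_e=(A_e-p)/\sqrt{p(1-p)}$. A *motif* is a nonempty unlabelled graph $H$ without isolated vertices. If $H$ has $N_H$ copies in $K_n$, put

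$$\chi_H=N_H^{-1/2}\sum_{H'\subseteq K_n,\ H'\cong H}\ \prod_{e\in E(H')}\psi_e .$$

The $\chi_H$ form an orthonormal basis of the statistics of mean zero, and we write $f=\sum_H\hat f(H)\chi_H$. Call mean-zero statistics $f_n$ *$L^2$-stable* if

$$\sup_n\|f_n\|_2<\infty\qquad\text{and}\qquad\lim_{D\to\infty}\limsup_n\sum_{v(H)>D}\hat f_n(H)^2=0 .$$

Define

$$\Phi_H=\min\big\{n^{v(J)}p^{e(J)}:\ J\subseteq H,\ v(J)\ge1\big\}.$$

A single vertex is allowed as $J$, so $\Phi_H\le n$. Call $H$ *visible* if $\varepsilon_n^2\Phi_H\to\infty$, and *hidden* if $\varepsilon_n^2\Phi_H\to0$. Put $f_n^{\rm vis}=\sum_{H\text{ visible}}\hat f_n(H)\chi_H$.

**Theorem 1.3.** *Let $f_n$ be $L^2$-stable under $G(n,p_n)$. Suppose every motif $H$ with $\hat f_n(H)\not\to0$ is visible or hidden. Then*

$$\inf_{Y\ \varepsilon_n\text{-private}}\mathbb E\,(Y-f_n(G))^2=\|f_n-f_n^{\rm vis}\|_2^2+o(1).$$

*Suppose in addition that $1+f_n$ is the density of a law $Q_n$ with respect to $P_n=G(n,p_n)$. Then the largest advantage $Q_n(Y=1)-P_n(Y=1)$ of an $\varepsilon_n$-private test $Y\in\{0,1\}$ is $\frac12\mathbb E|f_n^{\rm vis}|+o(1)$.*

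This gives the exact cost of node privacy for detecting communities below the Kesten–Stigum threshold. As the budget decreases, short cycles are lost one length at a time.

**Corollary 1.4.** *Fix $0<\lambda<1$ and $j\ge3$. Let $p\le1/2$ be known, with $d=np\to\infty$. Under $Q_n$, draw independent uniform signs $\sigma_v$ and join $uv$ with probability $p+\sigma_u\sigma_v\sqrt{\lambda p(1-p)/n}$. Suppose that $\varepsilon_n^2\min\{n,d^j\}\to\infty$ and, if $j>3$, that $\varepsilon_n^2d^{j-1}\to0$. Then the largest advantage of an $\varepsilon_n$-private test of $Q_n$ against $G(n,p)$ tends to*

$$\mathbb P\big(|Z|\le s_j/2\big),\qquad Z\sim N(0,1),\qquad s_j^2=\sum_{i\ge j}\frac{\lambda^i}{2i}.$$

As in [1], we make no claim about running time. Theorem 1.3 does not cover the critical case $\varepsilon^2\Phi_H\asymp1$.

### 1.3 Earlier work

Sealfon and Ullman [3] and Chen, Ding, Hua and Steurer [4] gave efficient estimators of the edge density, and [4] proves a lower bound that matches up to logarithms. Those results concern one statistic. For independent records, Smith [5] showed that a broad class of asymptotically normal estimators can be made private without changing their limit law, and [6] treats degenerate U-statistics. Private recovery of the labels themselves is a different problem, which needs much larger budgets [7].

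Noise stability is due to Benjamini, Kalai and Schramm [8], and we use a vertex version of it. The basis $\chi_H$ and its limit theory are Janson's [9]. The quantity $\Phi_H$ is the usual one from the theory of subgraph counts, capped at $n$. Without privacy, the limit in Corollary 1.4 is the one with $j=3$; see Banerjee [10]. Other borrowed ideas are credited where they are used.

## 2 The upper bound

We first let mechanisms see the labelled graph $X=(x,G)$. For labelled graphs, $\delta_V(X,X')$ is the least size of a set $S$ with $X-S=X'-S$, so that labels are protected too. Lipschitz constants refer to this distance. In this section $C$ denotes constants depending only on $k$ and $c$, and further dependence is shown by a subscript.

Let $X^v$ be $X$ with the label and edges of $v$ redrawn. Put $E_vh=\mathbb E[h\mid X-v]$ and $\partial_v=I-E_v$. The $E_v$ are commuting orthogonal projections, since $E_uE_v$ is conditional expectation given $X-\{u,v\}$. So every $h$ has an orthogonal decomposition

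$$h=\sum_{T\subseteq[n]}h_T,\qquad h_T=\prod_{v\in T}\partial_v\prod_{v\notin T}E_v\,h .$$

The part $h_T$ depends only on $X[T]$, and $E_vh_T=0$ for $v\in T$. The *degree* of $h$ is the largest $|T|$ with $h_T\neq0$. Averaging over the selected set gives

$$\mathbb E\big(h(X)-h(X^\rho)\big)^2=2\sum_T\big(1-(1-\rho)^{|T|}\big)\|h_T\|_2^2\le\rho\sum_v\mathbb E\big(h(X)-h(X^v)\big)^2.\tag{2.1}$$

We can generate $X$ from $n$ independent blocks of randomness. The $v$-th consists of $x_v$ and uniform variables for the pairs $uv$ with $u<v$. Changing this block changes $X$ only at $v$. The bounded differences inequality therefore gives, for every $L$-Lipschitz $g$,

$$\mathbb E\,e^{g-\mathbb Eg}\le e^{nL^2/8}.\tag{2.2}$$

### 2.1 The one-statistic case

A union bound over vertex sets, as in [1], would lose a logarithm and miss the threshold. We instead repair a function one vertex at a time. Coordinatewise repair is familiar from Lipschitz testing [11]. Related inequalities are the dimension reduction theorem of [12] and the directed Poincaré inequality of [13]. The interval used below is centred at Huber's location functional.

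Put $M(h)=\big(\sum_v\mathbb E(\partial_vh)^4\big)^{1/2}$.

**Lemma 2.1.** *Consider any block model with $\pi_a>0$ and $0<B_{ab}<1$. For every $h$ and $L>0$ there is a $2L$-Lipschitz function $g$ with*

$$\|h-g\|_2^2\le\sum_v\mathbb E\,(|\partial_vh|-L)_+^2\le\frac{M(h)^2}{16L^2}.$$

*Consequently, some $\varepsilon$-private $Y$ satisfies $\mathbb E(Y-h)^2\le2M(h)/\varepsilon$.*

*Proof.* For a random variable $\xi$ with finitely many values, the function

$$a\mapsto\mathbb E(\xi-a-L)_+-\mathbb E(a-L-\xi)_+$$

is continuous and nonincreasing, with limits $+\infty$ and $-\infty$. Let $a(\xi)$ be its smallest zero. This is monotone in $\xi$ and commutes with adding constants. Hence $|a(\xi)-a(\xi')|\le\|\xi-\xi'\|_\infty$.

For a function $g$, let $a_v(X)=a(g(X^v))$, where the randomness is that of the redrawing. This depends only on $X-v$. Let $\Pi_vg(X)$ be the point of $[a_v(X)-L,a_v(X)+L]$ nearest to $g(X)$.

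Call a function *$u$-Lipschitz* if its values at $X,X'$ differ by at most $2L$ whenever $X-u=X'-u$. By construction $\Pi_vg$ is $v$-Lipschitz.

Suppose $g$ is $u$-Lipschitz, $u\ne v$, and $X-u=X'-u$. Redraw $v$ in both graphs with the same new label and the same uniform variables. The results still agree off $u$, so $|a_v(X)-a_v(X')|\le2L$. Since $\Pi_vg$ is the median of $a_v-L$, $g$ and $a_v+L$, it is also $u$-Lipschitz. It follows that $\Pi_n\cdots\Pi_1h$ is $2L$-Lipschitz.

We now bound the error added by one step. For any $g$, let $r=g-\Pi_vg$. The choice of $a_v$ gives $E_vr=0$, and therefore

$$\langle r,\Pi_vg\rangle=\langle r,\Pi_vg-a_v\rangle=L\,\mathbb E|r|.$$

Let $h'$ be $E_vh$ plus the truncation of $\partial_vh$ to $[-L,L]$. Then $\langle r,h'\rangle=\langle r,h'-E_vh\rangle\le L\,\mathbb E|r|$. Hence

$$\begin{aligned}\|h-\Pi_vg\|_2^2-\|h-g\|_2^2&=2\langle h-\Pi_vg,r\rangle-\|r\|_2^2\\&\le2\langle h-h',r\rangle-\|r\|_2^2\\&\le\|h-h'\|_2^2=\mathbb E(|\partial_vh|-L)_+^2 .\end{aligned}$$

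Summing over the $n$ steps proves the first inequality. The second follows from $(|z|-L)_+\le z^2/(4L)$.

Finally, add Laplace noise of scale $2L/\varepsilon$ to the repaired function. The result is $\varepsilon$-private, with squared error at most $M(h)^2/(16L^2)+8L^2/\varepsilon^2$. Take $L^2=\varepsilon M(h)/8$. If $M(h)=0$, then $h$ is constant and no noise is needed. □

Call a function of labelled graphs *invariant* if permuting the vertices does not change it.

**Lemma 2.2.** *Let $\theta\in\Theta$. The invariant functions of degree at most $D$ form a space of dimension at most $C_D$. Each such $h$ with $\|h\|_2\le1$ has $M(h)\le C_D/\sqrt n$.*

*Proof.* An invariant $h$ is determined by the parts $h_{\{1,\dots,i\}}$ with $0\le i\le D$. This bounds the dimension.

Invariance and orthogonality give $\|h_T\|_2^2\le\binom n{|T|}^{-1}$. Every labelled graph on at most $D$ given vertices has probability at least $c^{D^2}$. Thus $\|h_T\|_\infty\le C_Dn^{-|T|/2}$.

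Expand the fourth power of $\partial_vh=\sum_{T\ni v}h_T$. The term $\mathbb E\,h_{T_1}h_{T_2}h_{T_3}h_{T_4}$ vanishes if some vertex lies in exactly one $T_i$. Otherwise, if the union contains $j$ vertices besides $v$, then $\sum_i|T_i|\ge4+2j$. There are at most $C_Dn^j$ such terms, each of size at most $C_Dn^{-2-j}$. So $\mathbb E(\partial_vh)^4\le C_D/n^2$. □

### 2.2 The known-parameter case

**Proposition 2.3.** *For each $\theta\in\Theta$ and $D\ge1$ there is an $\varepsilon$-private mechanism $\nu^\theta:X\mapsto\tilde G$ such that every statistic $f$ satisfies*

$$\mathbb E_\theta\,\ell\big(f(\tilde G),f(G)\big)\le4\,\mathrm{NS}_{1/D}(f,\theta)+\frac{C_D}{\varepsilon\sqrt n}.$$

*Proof.* Take an orthonormal basis $h_1,\dots,h_N$ of the invariant mean-zero functions of degree at most $D$. Release each $h_i$ by Lemma 2.1 with budget $\varepsilon/N$. By Lemma 2.2, the resulting $\varepsilon$-private vector $Y$ satisfies

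$$\gamma:=\sum_i\mathbb E(Y_i-h_i)^2\le\frac{C_D}{\varepsilon\sqrt n}.$$

Draw $\tilde X$ from the posterior law of $X$ given $Y$ under $P_\theta$, and output its graph. The posterior is defined for every $Y$, since Laplace densities are positive. This step uses only $Y$, so it preserves privacy.

Let $Z$ be any invariant function, and put $q=\mathbb P(Z(X)\ne Z(X^{1/D}))$. Let $F(X)$ be the standard basis vector indexed by the value $Z(X)$, and let $F_{>D}=\sum_{|T|>D}F_T$. Apply the identity in (2.1) to each coordinate of $F$. Since $1-(1-1/D)^{|T|}\ge1/2$ for $|T|>D$, we get $\mathbb E\|F_{>D}\|^2\le2q$.

Write $F-F_{>D}=\mathbb EF+\sum_ib_ih_i$, where the vectors $b_i$ satisfy $\sum_i\|b_i\|^2\le1$. By Cauchy–Schwarz, the estimate $\hat F=\mathbb EF+\sum_ib_iY_i$ has $\mathbb E\|\hat F-F\|^2\le4q+2\gamma$. Given $Y$, the graphs $X$ and $\tilde X$ are independent with the same law. Therefore

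$$\mathbb P\big(Z(X)\ne Z(\tilde X)\big)=\tfrac12\mathbb E\|F(X)-F(\tilde X)\|^2=\mathbb E\big\|F-\mathbb E[F\mid Y]\big\|^2\le4q+2\gamma .$$

Apply this to $Z=\lfloor f+u\rfloor$ and integrate over $u\in[0,1]$. The set of $u$ with $\lfloor y+u\rfloor\ne\lfloor z+u\rfloor$ has measure $\ell(y,z)$, which gives the claim. □

### 2.3 The general case

It remains to dispense with knowledge of $\theta$ and of the labels. We use the metric

$$\Delta(\theta,\theta')=\sqrt n\,\max\big\{\|\pi-\pi'\|_\infty,\ \|B-B'\|_\infty^{1/2}\big\},$$

where both norms are entrywise.

**Lemma 2.4.** *If $\theta,\theta'\in\Theta$ and $\Delta(\theta,\theta')\le t$, then $\mathbb E_{\theta'}|\varphi|\le C_t(\mathbb E_\theta\varphi^2)^{1/2}$ for every $\rho$ and every function $\varphi$ of $(X,X^\rho)$.*

*Proof.* Given the selected set, the pair $(X,X^\rho)$ consists of at most $2n$ independent labels and at most $n^2$ conditionally independent edge indicators. The second moment of the likelihood ratio is thus at most

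$$\Big(1+\frac{kt^2}{cn}\Big)^{2n}\Big(1+\frac{t^4}{c^2n^2}\Big)^{n^2}\le C_t .$$

Apply Cauchy–Schwarz. □

**Lemma 2.5.** *If $\theta,\theta'\in\Theta$ and $\Delta(\theta,\theta')\ge1$, there is an $n^{-1/2}$-Lipschitz $g$ with $|\mathbb E_{\theta'}g-\mathbb E_\theta g|\ge\Delta(\theta,\theta')/C$.*

*Proof.* Put $r=\Delta(\theta,\theta')/\sqrt n<1$. It suffices to find a $1$-Lipschitz function whose two means differ by at least $nr/C$. If $r=|\pi_a-\pi'_a|$ for some $a$, count the vertices with label $a$.

Otherwise $r^2=|B_{ab}-B'_{ab}|$ for some $a,b$. Let $m=\lceil r^{-2}\rceil$, so that $2\le m\le n$ and $1\le mr^2\le2$. On labelled graphs with $m$ vertices, define

$$h=\frac1m\sum_{u<w:\ \{x_u,x_w\}=\{a,b\}}(A_{uw}-B_{ab}).\tag{2.3}$$

Under $\theta$, this invariant function has mean zero, degree at most $2$ and norm at most $1$. Also $|\mathbb E_{\theta'}h|\ge(m-1)c^2r^2/2\ge c^2/4$.

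Lemmas 2.1 and 2.2 give, for any $K>0$, a $K/\sqrt m$-Lipschitz $g_0$ with $(\mathbb E_\theta(g_0-h)^2)^{1/2}\le C/K$. At size $m$ the two parameters are at distance at most $\sqrt2$. So Lemma 2.4 also gives $\mathbb E_{\theta'}|g_0-h|\le C/K$. For a large constant $K$, the two means of $g_0$ differ by at least $c^2/8$.

Now sum $\sqrt m\,g_0/K$ over $\lfloor n/m\rfloor$ disjoint sets of $m$ vertices. The sum is $1$-Lipschitz, and its means differ by at least $n/(C\sqrt m)\ge nr/(\sqrt2\,C)$. □

The next step combines pairwise tests in the manner of Le Cam and Birgé with the exponential mechanism, as in private hypothesis selection [14].

**Lemma 2.6.** *There is a finite set $\mathcal N\subseteq\Theta$ with at most $Ct^C$ points in any $\Delta$-ball of radius $t\ge1$. There is also a $2n^{-1/2}$-private mechanism $X\mapsto\hat\theta\in\mathcal N$ such that, for all $\theta\in\Theta$,*

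$$P_\theta\big(\Delta(\hat\theta,\theta)>t\big)\le Ce^{-t/C}.$$

*Proof.* Let $\mathcal N$ be a maximal $1$-separated subset of $\Theta$. The points $(\sqrt n\pi,nB)$ from $\mathcal N$ are $1$-separated in the maximum norm, and a $\Delta$-ball of radius $t\ge1$ lies in a cube of radius $t^2$. This proves the counting bound.

For $i,j\in\mathcal N$, centre the function of Lemma 2.5 at the midpoint of its two means. We obtain $n^{-1/2}$-Lipschitz functions with

$$g_{ji}=-g_{ij},\qquad g_{ii}=0,\qquad\mathbb E_jg_{ji}\le-c_1\Delta(i,j),$$

where $c_1>0$ depends only on $k$ and $c$. Let $s_i=\max_jg_{ij}$, and output $i$ with probability proportional to $e^{-s_i}$. This is $2n^{-1/2}$-private.

By (2.2), $\mathbb E_je^{2g_{ji}}\le e^{1/2-2c_1\Delta(i,j)}$. Summing over $i$ gives $\mathbb E_je^{2s_j}\le C$. Given $X$, the probability of the output $i$ is at most $e^{s_j-s_i}\le e^{s_j+g_{ji}}$. Cauchy–Schwarz now gives

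$$P_j(\hat\theta=i)\le Ce^{-c_1\Delta(i,j)}.$$

Together with the counting bound, this proves the tail bound for $\theta\in\mathcal N$. Any other $\theta$ is within distance $1$ of $\mathcal N$, and Lemma 2.4 transfers the bound to it. □

To remove the labels we follow the homogeneous-set strategy of [1].

**Lemma 2.7.** *Let $\tau=c^4/3$. There is an isomorphism-invariant set $\mathcal H_n\subseteq\mathcal G_n$, each of whose graphs has a canonical partition into $k$ classes, with the following properties.*

*(i) With probability $1-o(1)$, uniformly over $\Theta$, $G\in\mathcal H_n$ and its partition is the one given by the labels.*

*(ii) For $G,G'\in\mathcal H_n$, the $k!$ labellings $x$ of the partition of $G$ can be matched with the labellings $x'$ for $G'$ so that $\delta_V((x,G),(x',G'))\le(3/\tau)\,\delta_V(G,G')$.*

*Proof.* Put $q_G(u,w)=n^{-2}\sum_z|(A^2)_{uz}-(A^2)_{wz}|$. Let $\mathcal H_n$ consist of the graphs having a partition into $k$ nonempty classes with $q_G\le\tau$ within classes and $q_G\ge2\tau$ between classes. Such a partition is unique.

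Let $\Gamma_{ab}=\sum_i\pi_iB_{ai}B_{bi}$. By Hoeffding's inequality and a union bound over pairs, with probability $1-o(1)$ all $u,w$ satisfy

$$q_G(u,w)=\sum_b\pi_b|\Gamma_{x_ub}-\Gamma_{x_wb}|+o(1).$$

The sum is zero for equal labels. For labels $a\ne a'$, its terms $b=a$ and $b=a'$ add up to at least

$$c\,(\Gamma_{aa}-2\Gamma_{aa'}+\Gamma_{a'a'})=c\sum_i\pi_i(B_{ai}-B_{a'i})^2\ge3\tau .$$

This proves (i).

For (ii), let $G-S=G'-S$ with $|S|=s=\delta_V(G,G')$, and let $u,w\notin S$. In the sum defining $q_G(u,w)$, a term with $z\notin S$ changes by at most $2s$, and a term with $z\in S$ by at most $n$. So $|q_G(u,w)-q_{G'}(u,w)|\le3s/n$.

If $3s/n<\tau$, the two partitions agree off $S$, and we match the labellings so that they agree off $S$. Otherwise any matching works, since labelled distances are at most $n\le3s/\tau$. □

*Proof of Theorem 1.2(a).* Let $\varepsilon'=\tau\varepsilon_n/12$. We may assume $n$ is large enough that $2n^{-1/2}\le\varepsilon'$. Choose $D=D_n\to\infty$ so slowly that the term $\gamma_n=C_D/(\varepsilon'\sqrt n)$ in Proposition 2.3 tends to zero.

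On a labelled graph, let $\nu$ first draw $\hat\theta$ by Lemma 2.6 and then run $\nu^{\hat\theta}$ with budget $\varepsilon'$. By composition, $\nu$ is $2\varepsilon'$-private.

Let $f_n$ be noise stable under $\theta_n$, and fix $t\ge1$. For every $i\in\mathcal N$ with $\Delta(i,\theta_n)\le t$, Lemma 2.4 gives

$$\mathrm{NS}_{1/D}(f_n,i)\le C_t\,\mathrm{NS}_{1/D}(f_n,\theta_n)^{1/2}=:\eta_n\to0 .$$

By Proposition 2.3 and Lemma 2.4 again, the expected loss of $\nu^i$ under $P_{\theta_n}$ is at most $C_t(4\eta_n+\gamma_n)^{1/2}$. The expected loss of $\nu$ is therefore at most

$$Ce^{-t/C}+Ct^C\,C_t\,(4\eta_n+\gamma_n)^{1/2}.$$

Letting $n\to\infty$ and then $t\to\infty$ shows that it tends to zero.

For $G\in\mathcal H_n$, let $\hat\mu_G$ be the average of $\nu_{(x,G)}$ over the $k!$ labellings of its partition. By Lemma 2.7(ii), $\hat\mu$ is private on $\mathcal H_n$ with budget $6\varepsilon'/\tau=\varepsilon_n/2$. Proposition 1.1 extends it to an $\varepsilon_n$-private mechanism $\mu$ on $\mathcal G_n$.

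Renaming the labels turns $\theta_n$ into another element of $\Theta$ and does not change the law of $(G,G^\rho)$. By Lemma 2.7(i), the expected loss of $\mu$ is at most $o(1)$ plus the average loss of $\nu$ under these $k!$ parameters. Each of these losses tends to zero. □

**Remark 2.8.** Let $\hat B_{ab}$ be the edge density between the blocks $a$ and $b$. Then $n(\hat B_{ab}-B_{ab})$ is, up to $o_P(1)$, a bounded deterministic multiple of (2.3) with $m=n$. By (2.1), it changes by $o_P(1)$ under noise $\rho_n\to0$. Sorting is $1$-Lipschitz in the maximum norm, and Lemma 2.7(i) recovers the blocks from $G$. This justifies the second example after Theorem 1.2.

## 3 The lower bound

*Proof of Theorem 1.2(b).* The argument allows the mechanism to see the labels. Let $\bar\mu=\mathbb E\mu_X$, and let $m_y(X)$ be the density of $\mu_X$ with respect to $\bar\mu$. For almost every $y$, we have $\mathbb Em_y=1$ and $\log m_y$ is $\varepsilon$-Lipschitz.

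Since $e^{\varepsilon/2}-1\le\varepsilon$, we have $|\sqrt{m_y(X)}-\sqrt{m_y(X^v)}|\le\varepsilon\sqrt{m_y(X)}$. Apply (2.1) to $\sqrt{m_y}$ and integrate over $y$:

$$\mathbb E\,\mathrm{TV}(\mu_X,\mu_{X^\rho})^2\le\int\mathbb E\Big(\sqrt{m_y(X)}-\sqrt{m_y(X^\rho)}\Big)^2d\bar\mu(y)\le\rho n\varepsilon^2 .$$

The loss $\ell$ is a metric with values in $[0,1]$, so

$$\ell(f(G),f(G^\rho))\le\int\ell(y,f(G))\,d\mu_X+\int\ell(y,f(G^\rho))\,d\mu_{X^\rho}+\mathrm{TV}(\mu_X,\mu_{X^\rho}).$$

Taking expectations gives the first bound.

The second uses the idea behind the max-information bound of [15]. By (2.2) applied to $\pm\log m_y$,

$$\mathbb E\,m_y^{-1}=\mathbb E\,m_y\cdot\mathbb E\,m_y^{-1}\le e^{n\varepsilon^2/4}.$$

The triangle inequality and Cauchy–Schwarz then give

$$\mathrm{NS}_1(f,\theta)\le2\int\mathbb E\,\ell(y,f(G))\,d\bar\mu(y)\le2e^{n\varepsilon^2/8}\big(\mathbb E\,\ell(Y,f(G))\big)^{1/2}.\qquad\square$$

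*Proof of Theorem 1.2(c).* Noise stability is sufficient by (a). If it fails, there are $\rho_n\to0$ with $\rho_n>0$ and $\mathrm{NS}_{\rho_n}(f_n,\theta_n)\not\to0$. Take $\varepsilon_n=\min\{1,\rho_n^{-1/4}n^{-1/2}\}$. Then $\varepsilon_n\sqrt n\to\infty$ and $\varepsilon_n\sqrt{\rho_nn}\to0$, so the first bound in (b) rules out a release.

If a release is possible with budget $O(n^{-1/2})$, the second bound gives $\mathrm{NS}_1(f_n,\theta_n)\to0$. Since $G^1$ is an independent copy of $G$, there are constants $y_n$ with $\mathbb E\,\ell(y_n,f_n(G))\to0$. □

## 4 The case of arbitrary density

Now $G\sim G(n,p)$ with $0<p\le1/2$. Write $w(J)=n^{v(J)}p^{e(J)}$. Constants $C_H$ depend only on the motif $H$, and $n\ge v(H)$. Two lemmas locate the threshold of $\chi_H$ from above and from below.

**Lemma 4.1.** *We have $M(\chi_H)^2\le C_H/\Phi_H$. Hence some $\varepsilon$-private $Y$ satisfies $\mathbb E(Y-\chi_H)^2\le C_H/(\varepsilon\sqrt{\Phi_H})$.*

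*Proof.* The function $\partial_v\chi_H$ is the part of the sum defining $\chi_H$ that comes from copies containing $v$. Expand its fourth power. A quadruple $H_1,\dots,H_4$ of such copies contributes only if every edge of its union $F$ is covered at least twice.

For $j\ge2$ we have $\mathbb E|\psi_e|^j\le(p(1-p))^{1-j/2}$. So the quadruple contributes at most $C_Hn^{-2v(H)}p^{e(F)-2e(H)}$. There are boundedly many overlap patterns. Each occurs at most $C_Hn^{v(F)}$ times, counting the choice of $v$. It therefore suffices to show that $w(F)/w(H)^2\le1/\Phi_H$.

Let $F_j$ be the graph of vertices and edges lying in at least $j$ of the four copies. Since $H$ has no isolated vertices, $F_1=F_2=F$. Counting multiplicities gives

$$w(H)^4=w(F)^2\,w(F_3)\,w(F_4),\qquad\prod_{i=1}^4w(F_3\cap H_i)=w(F_3)^3\,w(F_4).$$

The graphs $F_4$ and $F_3\cap H_i$ contain $v$ and lie in a copy of $H$, so each has weight at least $\Phi_H$. Multiplying the second identity by $w(F_4)^2$ gives $(w(F_3)w(F_4))^3\ge\Phi_H^6$. The first identity then gives $w(F)\le w(H)^2/\Phi_H$.

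The last assertion follows from Lemma 2.1. □

**Lemma 4.2.** *Every square-integrable $\varepsilon$-private $Y$ satisfies $|\mathbb E\,Y\chi_H|\le C_H\,\varepsilon\sqrt{\Phi_H}\,\|Y\|_2$.*

*Proof.* Let $J\subseteq H$ attain $\Phi_H$, and fix a vertex $z$ of $J$. Group the injections $\phi:V(H)\to[n]$ by their restriction $\alpha$ to $V(J)$. This writes $\chi_H=\kappa\sum_\alpha U_\alpha W_\alpha$, where $0<\kappa\le C_Hn^{-v(H)/2}$ and

$$U_\alpha=\prod_{e\in E(J)}\psi_{\alpha(e)},\qquad W_\alpha=\sum_{\phi\text{ extends }\alpha}\ \prod_{e\in E(H)\setminus E(J)}\psi_{\phi(e)} .$$

We have $\mathbb E|U_\alpha|\le(2\sqrt p)^{e(J)}$. The function $W_\alpha$ does not involve the edges of $\alpha(J)$. Each of its monomials determines the image of $\phi$, so it occurs at most $v(H)!$ times. Thus $\|W_\alpha\|_2\le C_Hn^{(v(H)-v(J))/2}$.

Put $m=\mathbb E[Y\mid G]$ and $s=\mathbb E[\,|Y|\mid G]$. Privacy gives $|\partial_vm|\le(e^\varepsilon-1)s\le2\varepsilon s$. For $v=\alpha(z)$, every monomial of $U_\alpha W_\alpha$ contains an edge at $v$, so $E_v(U_\alpha W_\alpha)=0$. Hence

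$$|\mathbb E\,YU_\alpha W_\alpha|=|\mathbb E\,(\partial_vm)U_\alpha W_\alpha|\le2\varepsilon\,\mathbb E\,s|U_\alpha W_\alpha| .$$

Let $\bar s$ be the conditional expectation of $s$ given the edges outside $\alpha(J)$. Privacy also gives $s\le e^{v(J)}\bar s$. Since $U_\alpha$ is independent of $(\bar s,W_\alpha)$ and $\|\bar s\|_2\le\|Y\|_2$,

$$\mathbb E\,s|U_\alpha W_\alpha|\le C_H\,p^{e(J)/2}\,n^{(v(H)-v(J))/2}\,\|Y\|_2 .$$

Sum over the at most $n^{v(J)}$ maps $\alpha$ and multiply by $2\varepsilon\kappa$. The result is $C_H\,\varepsilon\sqrt{w(J)}\,\|Y\|_2$. □

*Proof of Theorem 1.3.* Fix $D$. Divide the budget equally among the visible motifs with at most $D$ vertices, and release each $\chi_H$ by Lemma 4.1. Combine the outputs with the coefficients $\hat f_n(H)$. Letting $D$ grow slowly and using $L^2$-stability, we obtain an $\varepsilon_n$-private $Y^*$ with

$$\|Y^*-f_n^{\rm vis}\|_2\to0.\tag{4.1}$$

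This proves the upper bound on the risk.

For the lower bound we may assume $\|Y\|_2\le2\|f_n\|_2$, since otherwise the output $0$ is better. By Lemma 4.2, $\mathbb E\,Y\chi_H\to0$ for each hidden $H$, uniformly over such $Y$. Bessel's inequality gives

$$\mathbb E(Y-f_n)^2\ge\sum_{H\text{ hidden},\ v(H)\le D}\hat f_n(H)^2-o(1).$$

A motif that is neither hidden nor visible has $\hat f_n(H)\to0$. Letting $D\to\infty$ and using $L^2$-stability proves the formula for the risk.

The advantage of a test $Y\in\{0,1\}$ is $\mathbb E\,Yf_n$. The same truncation shows that $\mathbb E\,Y(f_n-f_n^{\rm vis})\to0$, uniformly over $\varepsilon_n$-private tests. So the advantage is at most

$$\mathbb E(f_n^{\rm vis})_++o(1)=\tfrac12\mathbb E|f_n^{\rm vis}|+o(1).$$

The test $\mathbf 1\{Y^*>0\}$ attains this, by (4.1) and the inequality $z_+-z\mathbf 1\{y>0\}\le|y-z|$. □

For the corollary we need the following case of Janson's limit theorem [9]. Suppose $np\to\infty$ and $p\le1/2$ converges. Let $Z_3,Z_4,\dots$ be independent standard normal variables, and let $\mathrm{He}_m$ be the monic Hermite polynomials. If $H$ is a disjoint union of cycles, with $m_i$ cycles of length $i$, then

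$$\chi_H\ \Rightarrow\ \prod_i\frac{\mathrm{He}_{m_i}(Z_i)}{\sqrt{m_i!}},\tag{4.2}$$

jointly over any finite set of such $H$.

*Proof of Corollary 1.4.* By passing to subsequences we may assume that $p$ converges. The density of $Q_n$ is

$$1+f_n=\mathbb E_\sigma\prod_{u<v}\big(1+\sqrt{\lambda/n}\,\sigma_u\sigma_v\psi_{uv}\big).$$

Hence $\hat f_n(H)=\sqrt{N_H}\,(\lambda/n)^{e(H)/2}$ if all degrees of $H$ are even, and $\hat f_n(H)=0$ otherwise. For $\lambda<\lambda'<1$,

$$1+\sum_H\Big(\frac{\lambda'}\lambda\Big)^{e(H)}\hat f_n(H)^2=\mathbb E_\sigma\prod_{u<v}\Big(1+\frac{\lambda'\sigma_u\sigma_v}n\Big)\le\mathbb E_\sigma\,e^{\lambda'(\sum_v\sigma_v)^2/(2n)}\le\frac1{\sqrt{1-\lambda'}}.$$

Motifs with even degrees have $e(H)\ge v(H)$, so $f_n$ is $L^2$-stable. Moreover, $\hat f_n(H)\to0$ unless $H$ is a disjoint union of cycles. For such a union,

$$\hat f_n(H)\to\prod_i\frac{a_i^{m_i}}{\sqrt{m_i!}},\qquad a_i=\sqrt{\frac{\lambda^i}{2i}}.$$

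Each component of a subgraph of such an $H$ is a path, of weight at least $n$, or an $i$-cycle, of weight $d^i$. So $\Phi_H=\min\{n,d^g\}$, where $g$ is the girth of $H$. Thus $H$ is visible if $g\ge j$ and hidden otherwise.

By (4.2), $L^2$-stability and the generating function of the Hermite polynomials,

$$1+f_n^{\rm vis}\ \Rightarrow\ \prod_{i\ge j}e^{a_iZ_i-a_i^2/2}\ \overset{d}=\ e^{s_jZ-s_j^2/2}.$$

The sequence is bounded in $L^2$, so $\frac12\mathbb E|f_n^{\rm vis}|\to\frac12\mathbb E|e^{s_jZ-s_j^2/2}-1|$. This limit is the total variation distance between $N(0,1)$ and $N(s_j,1)$, which equals $\mathbb P(|Z|\le s_j/2)$. Theorem 1.3 gives the result. □
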